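# Dense Phase Transitions in the Max-Oriented Converse Bound for the Deletion Channel with δ ≤ 1/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-oriented converse bound of Morozov and Duman for the binary deletion channel is governed by the sum $\tau_m$, over all outputs, of the largest transition probability from an input of length $m$. We ask how the growth rate $\lambda(\delta)=\lim\tau_m^{1/m}$ depends on the deletion probability $\delta$. For $0<\delta\le 1/8$, we show that $\lambda$ has a corner whenever $\delta/\lambda(\delta)$ is rational, and is differentiable whenever no positive integer power of $\delta/\lambda(\delta)$ is rational. The corners are dense in this range, and the strong converse exponent inherits them at rates sufficiently close to 1. We also show that the sum of maximal embedding numbers for $w$ received and $k$ deleted bits is $2^w(\log_2(w/k)+O(1))^k$, uniformly for $1\le k\le w$. Consequently, as $\delta\to0$, the limiting rate of the layer-oriented bound without side information exceeds the capacity by $(1+o(1))\,\delta\log_2\log_2(1/\delta)$.

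## I. Introduction

The deletion channel is the basic model for loss of synchronization, and DNA storage has created a demand for bounds on its performance at finite lengths. Morozov and Duman [1] gave two such converse bounds, the max-oriented bound (MO-CVB) and the layer-oriented bound (LO-CVB). Both are built from numbers $E(m,w)$: for each word of length $w$, take its largest number of occurrences as a subsequence of a word of length $m$, and add the results. Complete sets of these numbers are tabulated in [1] up to $m=24$. Longer inputs are handled by revealing block boundaries to the receiver, as in [2]. Bounding $E(m,w)$ for large $m$, so that this side information can be dropped, is left open.

We ask what the bounds converge to when no side information is given. For the MO-CVB the limiting rate is $\log_2\lambda(\delta)$, which is also the maximal leakage [3] per input bit. A uniformly random input is recovered exactly from one trace with optimal probability $(\lambda/2)^{m+o(m)}$. As shown below, $R-\log_2\lambda$ is the exact strong converse exponent at rates $R$ close enough to 1.

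For the erasure channel, the corresponding growth rate is simply $2-\delta$. For the deletion channel, it is not differentiable on any subinterval of $(0,1/8]$ (Theorem 1). We also find its behavior as $\delta\to0$, and estimate $E(m,w)$ whenever at most half of the bits are deleted (Theorem 2).

For a memoryless channel, the strong converse exponent has a single-letter formula [4]. For the deletion channel, an exponential strong converse is given in [5], following Kozlov. The capacity has a known low-noise expansion [6], and a recent numerical approximation is given in [7]. Maximization of the embedding number for a given output is studied in [8]. Apart from [1], the closest work is that of Jeong and Pernice [9], who obtain an analytic formula for the growth rate of the sum of *squared* embedding numbers. Our results show that no analytic formula exists when the square is replaced by a maximum.

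Corners caused by ties at rational parameter values are familiar from disordered spin chains at zero temperature [10] and from joint spectral radii [11]. The difficulty here is that embedding numbers have no finite interaction range, so a local tie might be broken by distant letters. We show that a positive density of ties is exactly decoupled from the rest of the word. The proof borrows self-matchings from [12] and pattern insertion from [13]. The differentiability proof adapts Landau's argument against phase coexistence in one dimension.

Section II recalls the bounds, and Section III identifies their limits. Section IV develops a factorization of maximal embedding numbers, which Section V uses to locate the corners. Section VI treats the low-noise asymptotics. Section VII gives numerical examples and an extension to larger alphabets.

## II. Background

### A. Notation and Channel Model

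Words are binary, $|y|$ is the length of $y$, and a *factor* is a contiguous subword. An *embedding* of $y$ in $x$ is a strictly increasing map $\sigma$ with $x_{\sigma(i)}=y_i$. If $|x|=|y|+k$, then
$$i\le\sigma(i)\le i+k.\tag{1}$$
The number of embeddings is denoted by $\binom xy$. The deletion channel maps $x\in\{0,1\}^m$ to $y$ with probability $\binom xy\delta^{m-|y|}(1-\delta)^{|y|}$.

We write $C(\delta)$ for the capacity and $h$ for the binary entropy, both in bits. A *corner* is a point at which the one-sided derivatives exist and differ.

### B. The Max-Oriented and Layer-Oriented Bounds

Define
$$E(m,w)=\sum_{|y|=w}\max_{|x|=m}\binom xy,\qquad \tau_m=\sum_{w=0}^mE(m,w)\,\delta^{m-w}(1-\delta)^w .$$
The MO-CVB [1] states that a code of size $M$ is decoded correctly with probability at most $\tau_m/M$.

Let $p_w=\binom mw\delta^{m-w}(1-\delta)^w$. The LO-CVB with a single block bounds the code size at error probability $\varepsilon$ by
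$$\overline M_m(\varepsilon)=\min_{\Lambda}\frac{\sum_{w\in\Lambda}p_w\,E(m,w)/\binom mw}{\sum_{w\in\Lambda}p_w-\varepsilon},\tag{2}$$
where $\Lambda$ ranges over the sets of output lengths that make the denominator positive.

## III. The Bounds Without Side Information

### A. A Weighted Maximum

For $0<z<1$, let
$$F_z(y)=\max_x z^{|x|-|y|}\binom xy,$$
where $x$ ranges over words of all lengths. The maximum exists because $\binom xy\le|x|^{|y|}$. We call a word $x$ attaining it a *maximizer*, and $|x|-|y|$ its *excess*. The subscript $z$ is dropped when it is fixed.

**Proposition 1.**

*(a) For all words $u,v$,*
$$1\le F(u)F(v)\le F(uv)\le\min\{F(u)(1-z)^{-|v|},\ F(v)(1-z)^{-|u|}\}.$$

*(b) Each position of a maximizer $x$ of $y$ is avoided by at most a fraction $z$ of the embeddings of $y$. The excess of $x$ is at most $z|y|/(1-z)$.*

*Proof.* (a) The lower bounds follow by taking $x=y$ and by concatenating maximizers. For a letter $c$, sort the embeddings of $uc$ by the image $j$ of the last letter. This gives
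$$z^{|x|-|u|-1}\binom x{uc}\le\sum_j z^{|x|-j}F(u)\le\frac{F(u)}{1-z}.$$
Iteration and reversal give the upper bounds.

(b) Let $k$ be the excess, and let $x'$ be $x$ with position $j$ removed. Exactly $\binom{x'}y$ embeddings avoid $j$, and maximality gives $z^{k-1}\binom{x'}y\le z^k\binom xy$. Every embedding avoids $k$ positions, so summing over $j$ gives $k\le z(|y|+k)$. ∎

### B. The Limits of the Bounds

Let $Z_w(z)=\sum_{|y|=w}F_z(y)$. This sequence is supermultiplicative, so
$$\Phi(z)=\lim_w Z_w^{1/w}=\sup_w Z_w^{1/w}$$
exists. We have $2<\Phi(z)\le2/(1-z)$, where strictness follows from $F(0^w)\ge(w+1)z$. The function $\phi(s)=\ln\Phi(e^s)$ is convex on $s<0$, since each $\ln Z_w(e^s)$ is convex. It exceeds $\ln2$ and tends to $\ln2$ as $s\to-\infty$. Hence its one-sided derivatives $\phi'_\pm$ are positive.

The function $\ln E(w+k,w)$ is superadditive in $(w,k)$, and lies between $0$ and $(2w+k)\ln2$. By Fekete's lemma and monotonicity,
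$$\mathcal E(\kappa)=\lim_{w\to\infty,\ k/w\to\kappa}\frac1w\ln E(w+k,w)$$
exists for $\kappa>0$ and is concave. Moreover, $\ln E(w+k,w)\le w\,\mathcal E(k/w)$ for $k,w\ge1$, and $\mathcal E(\kappa)\ge\ln\max\{2,1+\kappa\}$. Proposition 1(b) gives
$$\max_k z^kE(w+k,w)\le Z_w\le\sum_{k\le zw/(1-z)}z^kE(w+k,w).\tag{3}$$
Therefore $\phi(s)=\sup_{\kappa>0}(\mathcal E(\kappa)+s\kappa)$. By concave duality,
$$\mathcal E(\kappa)=\phi(s)-s\kappa\qquad\text{for }\kappa\in[\phi'_-(s),\phi'_+(s)].\tag{4}$$

Since $\mathcal E$ is unbounded, $z\Phi(z)$ increases continuously from $0$ to $\infty$. Thus the equation
$$z\,\Phi(z)=\frac{\delta}{1-\delta}\tag{5}$$
defines an increasing homeomorphism $\delta\mapsto z$ of $(0,1)$.

**Proposition 2.** *Let $0<\delta<1$, and let $z$ solve (5).*

*(a) The limit $\lambda(\delta)=\lim\tau_m^{1/m}$ exists and equals $\delta/z=(1-\delta)\Phi(z)$.*

*(b) Let $R_0(\delta)=1/(1+\phi'_+(\ln z))<1$. For $R_0<R\le1$, the best probability of correct decoding with $\lceil2^{Rm}\rceil$ codewords is $2^{-m(R-\log_2\lambda)+o(m)}$.*

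*(c) For fixed $0<\varepsilon<1$, the rate $\frac1m\log_2\overline M_m(\varepsilon)$ converges to*
$$r(\delta)=\frac{1-\delta}{\ln2}\,\mathcal E\Big(\frac\delta{1-\delta}\Big)-h(\delta).$$

*Proof.* Put $\lambda=\delta/z$. By (3), $E(m,w)\le z^{w-m}\Phi^w$, so every term of $\tau_m$ is at most $\lambda^m$. By (4), the term with $w=\lfloor R_0m\rfloor$ is $\lambda^me^{o(m)}$. This proves (a).

For (b), the converse is the MO-CVB. For achievability, include in the code one most likely input for each of the $2^w$ outputs of this length, and choose the other codewords arbitrarily. These outputs alone contribute $\lambda^me^{o(m)}/\lceil2^{Rm}\rceil$ to the probability of correct decoding.

For (c), we have $E(m,w)/\binom mw=2^{mr+o(m)}$ uniformly in the window $|w-(1-\delta)m|\le m^{2/3}$. Taking this window as $\Lambda$ gives the upper bound. For large $m$, every admissible $\Lambda$ has probability at least $\varepsilon/2$ inside the window, which gives the lower bound. ∎

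## IV. A Factorization of the Maximal Embedding Numbers

Throughout this section, $z\le1/14$ and $\beta=2(1-z)\ge13/7$. Every maximizer of $y$ then has excess at most $|y|/13$.

### A. Prime Words

A word $y$ with $|y|\ge2$ is *prime* if $F(y)>F(u)F(v)$ whenever $y=uv$ with $u,v$ nonempty. By induction, every word has a *factorization* into letters and primes whose values of $F$ multiply to $F(y)$. By supermultiplicativity, $F$ remains multiplicative if only some of the cuts of a factorization are made.

A *self-matching* of $y$ is a sequence of pairs $(i,j)$, strictly increasing in both coordinates, with $i<j$ and $y_i=y_j$ in each pair. It has *defect at most $k$* if it contains at least $|y|-k$ pairs.

**Proposition 3.** *A prime with a maximizer of excess $k$ has a self-matching of defect at most $k$.*

*Proof.* Let $y$ be the prime, $n=|y|$, and $x$ the maximizer. Let $\sigma_-$ and $\sigma_+$ be the leftmost and rightmost embeddings, so that every embedding lies between them.

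Suppose that $\sigma_+(i)<\sigma_-(i+1)$ for some $i<n$. Cut $x$ after $\sigma_+(i)$ and $y$ after $i$. Every embedding respects these cuts, so $\binom xy$ is a product of two embedding numbers. This contradicts primality.

Hence $\sigma_-(i+1)\le\sigma_+(i)$ for all $i<n$, which implies $\sigma_-(i)<\sigma_+(i)$ for all $i\le n$. The images of $\sigma_-$ and $\sigma_+$ share at least $n-k$ positions. The pairs $(i,j)$ with $\sigma_+(i)=\sigma_-(j)$ form the required self-matching. ∎

**Proposition 4.** *Let $k\ge1$ and $0<\theta\le1/2$. Prescribe all but $d$ letters of a word of length $n$. At most $2(1+2\theta)^d\theta^{-(2k-2)}$ completions have a self-matching of defect at most $k$.*

*Proof.* For each such completion, choose a largest self-matching with the least sum of coordinates. For $j\ge2$, consider its last pair with second coordinate below $j$. Let $i(j)$ be the first coordinate of that pair plus one, or $1$ if there is no such pair. Then $i(j)<j$.

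If $j$ is not a second coordinate, then $y_j\ne y_{i(j)}$. Otherwise $(i(j),j)$ could replace the next pair, or be appended if there is no next pair. If $j$ is a second coordinate, minimality forces its partner to be the first index $i\ge i(j)$ with $y_i=y_j$. Thus each $j\ge2$ receives one of three labels:

- *copy*: $j$ is a second coordinate and $y_j=y_{i(j)}$;
- *jump*: $j$ is a second coordinate and $y_j\ne y_{i(j)}$;
- *miss*: $j$ is not a second coordinate, and so $y_j\ne y_{i(j)}$.

The letter $y_1$ and the labels successively determine all letters and all values $i(j)$. There are at most $k-1$ misses. Each jump leaves a different index in $[1,n-1]$ unused as a first coordinate, so there are at most $k-1$ jumps.

Give weight $1$ to a copy and weight $\theta$ to the other labels. Given the past, the possible next labels have total weight at most $1+2\theta$ at a free position, and at most $1$ at a prescribed position. All encodings together therefore have weight at most $2(1+2\theta)^d$. Each completion being counted has weight at least $\theta^{2k-2}$. ∎

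Call a word of length $n$ *self-similar* if it has a self-matching of defect at most $\lfloor n/13\rfloor$. This notion does not depend on $z$, and every prime is self-similar.

Take $\theta=1/9$, and note that $(11/9)/\beta<2/3$ and $81(2/3)^{11}=2048/2187$. Put $\rho=(2048/2187)^{1/13}<1$. The number $N$ of self-similar completions in Proposition 4 then satisfies
$$N\beta^{-d}\le81^{n/13}(2/3)^d=\rho^n(3/2)^{11n/13-d}.\tag{6}$$

### B. Markers

Fix $L,\ell\ge1$. A *marker* in $y$ is an occurrence of $g=1^L0^\ell1^L$, and its *core* is the central run of zeros. The marker is *clean* if no self-similar factor of $y$ of length at least $13L$ meets its core.

**Proposition 5.** *For every $z\le1/14$, every factorization of $y$ has cuts at both ends of the core of each clean marker.*

*Proof.* Otherwise some prime $p$ of the factorization crosses an end of the core. Write $p=p_10^jp_2$, where $0^j$ is its intersection with the core and $p_1p_2$ is nonempty. Cleanness gives $|p|<13L$, so a maximizer $x$ of $p$ has excess less than $L$.

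Let $t_1$ and $t_2$ be the first and last positions of $x$ that are the image of a core letter under some embedding. Every other zero of $p$ is at distance more than $L$ from the core. By (1), no embedding maps such a zero into $[t_1,t_2]$.

Take $t\in[t_1,t_2]$. By Proposition 1(b) and $3z<1$, some embedding uses all of $t_1,t,t_2$. The preimages of $t_1$ and $t_2$ are zeros, so they belong to the core. The preimage of $t$ lies between them, and thus $x_t=0$.

It follows that every embedding maps the core letters, and no other letters, into $[t_1,t_2]$. So $\binom xp$ is a product of three embedding numbers, and $F(p)\le F(p_1)F(0^j)F(p_2)$. This contradicts primality. ∎

### C. The Weighted Output Distribution

Let $\mu_w(y)=F(y)/Z_w$ for $|y|=w$. Below, $U\sim\mu_a$ and $V\sim\mu_b$ are independent, and all bounds are uniform in $a,b\ge0$ and $z\le1/14$.

**Proposition 6.** *There is an absolute constant $K$ such that the following hold.*

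*(a) $Z_{a+b}\le KZ_aZ_b$, and $\Phi^w/K\le Z_w\le\Phi^w$.*

*(b) For every $\xi>0$ there is $B$ such that $\mu_{a+b}(A)\le B\Pr[UV\in A]+\xi$ for all sets $A$.*

*(c) For every word $v$ and set $A$, $\ \mu_{a+|v|+b}(A)\ge K^{-1}3^{-|v|}\Pr[UvV\in A]$.*

*(d) Let $\eta=(3/2)^\ell\sum_{n\ge13L}(n+\ell)\rho^n$, which tends to $0$ as $L\to\infty$. The displayed marker in $UgV$ is clean with probability at least $1-\eta$. A self-similar factor of length at least $13L$ crosses the junction of $UV$ with probability at most $\eta$.*

*Proof.* Fix a factorization of every word of length $a+b$. If it has a prime $p$ of length $n$ across the junction, the word has the form $u'pv'$ and weight $F(u')F(p)F(v')$. We use $Z_{a-i}\le2^{-i}Z_a$, the bound $F(p)\le(1-z)^{-n}$, and (6) with $d=n$. Together they show that these words have total weight at most $n\rho^nZ_aZ_b$.

This gives the first claim of (a) with $K=1+\sum_nn\rho^n$. The second claim follows because $KZ_w$ is then submultiplicative.

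For (b), choose $n_0$ with $\sum_{n>n_0}n\rho^n\le\xi$. Words with no prime longer than $n_0$ across the junction satisfy $F(uv)\le(14/13)^{n_0}F(u)F(v)$. Now use $Z_{a+b}\ge Z_aZ_b$.

Part (c) follows from supermultiplicativity of $F$ and from $Z_{a+|v|+b}\le K(2/(1-z))^{|v|}Z_aZ_b$.

For (d), Proposition 1(a) shows that $U$ has a given suffix of length $i$ with probability at most $(1-z)^{-i}Z_{a-i}/Z_a\le\beta^{-i}$. The same holds for prefixes of $V$. At most $n+\ell$ intervals of length $n\ge13L$ meet the core. Each has $d\ge n-2L-\ell\ge11n/13-\ell$ positions outside the marker. Summing (6) over these intervals proves the first claim. The second is the same calculation with $d=n$. ∎

## V. The Corners

### A. Rational Parameters

**Proposition 7.** *If $z\le1/14$ is rational, then $\phi$ has a corner at $s=\ln z$.*

*Proof.* Write $z=i/j$ and take $\ell=j-i$. We have $F(0^\ell)=\max_kz^k\binom{\ell+k}k$. The ratio of term $k$ to term $k-1$ is $z(\ell+k)/k$, which decreases in $k$ and equals $1$ at $k=i$. Hence both $0^{j-1}$ and $0^j$ are maximizers of $0^\ell$.

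Choose $L$ with $\eta\le1/2$, and put $c=K^{-1}3^{-|g|}$. Let $X(y)$ be the number of clean markers in $y$. By Proposition 6(c) and (d),
$$\mathbb E_{\mu_w}X\ge\tfrac c2(w-|g|).$$
Cut $y$ at both ends of every clean core, and concatenate maximizers of the pieces. By Proposition 5, the result is a maximizer of $y$. So $y$ has two maximizers whose lengths differ by $X(y)$. For small $t>0$, this gives
$$F_{ze^t}(y)\,F_{ze^{-t}}(y)\ge e^{tX(y)}F_z(y)^2.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$Z_w(ze^t)\,Z_w(ze^{-t})\ge Z_w(z)^2\,e^{t\,\mathbb E X}.$$
Letting $w\to\infty$ yields $\phi(s+t)+\phi(s-t)-2\phi(s)\ge ct/2$. Thus $\phi'_+(s)-\phi'_-(s)\ge c/2$. ∎

### B. Parameters Without Ties

We now take $\ell=1$, and first show that long stretches without a clean marker are rare.

**Proposition 8.** *Let $z\le1/14$ and $\xi>0$. There are $L$ and $H$ such that, for all $w$, any given interval of $H$ positions in $[1,w]$ contains a clean marker with $\mu_w$-probability at least $1-3\xi$.*

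*Proof.* Let $H=J|g|$, and let the interval be $I=(a_0,a_0+H]$. Consider the $J$ values $a=a_0+i|g|$ with $0\le i<J$. Let $A_a$ be the set of words of length $a$ that have no clean marker inside $(a_0,a]$.

Suppose that $U\in A_a$ and that the displayed marker in $UgV$ is clean. Then the first clean marker of $UgV$ inside $I$ ends in $(a,a+|g|]$. These $J$ conclusions are mutually exclusive. With $c=K^{-1}3^{-|g|}$, Proposition 6(c) and (d) therefore give $\sum_ac(\mu_a(A_a)-\eta)\le1$. Fix $a$ with $\mu_a(A_a)\le\eta+1/(cJ)$.

Now suppose that $UV$ has no clean marker inside $I$. Then either $U\in A_a$, or a self-similar factor of length at least $13L$ crosses the junction. By Proposition 6(b), the $\mu_w$-probability that $I$ contains no clean marker is at most
$$\xi+B\big(2\eta+1/(cJ)\big).$$
Since $B$ depends only on $\xi$, it suffices to take $L$ large and then $J$ large. ∎

**Proposition 9.** *If $z<1/14$ and no positive integer power of $z$ is rational, then $\phi$ is differentiable at $s=\ln z$.*

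*Proof.* By the hypothesis, all maximizers of $y$ have the same excess $k(y)$. Hence $k$ is additive over any cuts at which $F$ is multiplicative. Let $\nu_w$ be the law of $k(y)/w$ under $\mu_w$, which is supported in $[0,1]$. Put $\kappa_\pm=\phi'_\pm(s)$.

*Step 1: Linearization.* Fix a real $t$, and for large $w$ define
$$\Delta(y)=\ln F_{ze^{t/w}}(y)-\ln F_z(y)-tk(y)/w.$$
Take $L,H$ from Proposition 8, and cut $y$ at the left end of every clean core. These cuts are valid for both parameter values, so $\Delta$ is a sum over the pieces.

A piece of length $n$ contributes at most $|t|n/w$ in absolute value. For large $w$, pieces of length at most $2H+1$ contribute nothing, because only finitely many monomials compete and the optimal excess is unique. A position at distance more than $H$ from both ends lies in a longer piece with probability at most $6\xi$.

Thus $|\Delta|\le|t|$ and $\limsup\mathbb E|\Delta|\le6\xi|t|$ for every $\xi$. It follows that
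$$\frac{Z_w(ze^{t/w})}{Z_w(z)}=\int e^{tx}\,d\nu_w(x)+o(1).$$

*Step 2: Atoms at the endpoints.* Let $\nu$ be any subsequential weak limit of $\nu_w$. For $t>0$, Proposition 6(a) gives
$$K^{-1}\le\int e^{t(x-\kappa_+)}\,d\nu(x)\le K.$$
Letting $t\to\infty$ shows that $\nu$ has no mass above $\kappa_+$, and has an atom of mass at least $1/K$ at $\kappa_+$. Negative $t$ gives such an atom at $\kappa_-$. Since $\nu$ was arbitrary, each neighborhood of $\kappa_+$ or of $\kappa_-$ has $\nu_w$-mass at least $1/K-o(1)$.

*Step 3: Atoms in between.* Fix $0<\theta<1$, and let $a=\lfloor\theta w\rfloor$ and $b=w-a$. By Propositions 8 and 6(c), with probability at least $1-6K\xi$ the word $UV$ has a clean marker within the $H$ positions on each side of the junction. These markers are also clean in $U$ and in $V$. Cutting at their cores gives
$$|k(UV)-k(U)-k(V)|\le2H.$$

Since $\xi$ is arbitrary, Step 2 shows that $k(UV)/w$ lies in any given neighborhood of $\theta\kappa_++(1-\theta)\kappa_-$ with probability at least $K^{-2}-o(1)$. By Proposition 6(c), $\nu$ has an atom of mass at least $K^{-3}$ at this point. This can hold for every $\theta$ only if $\kappa_+=\kappa_-$. ∎

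### C. Consequences for the Channel

**Theorem 1.** *Let $0<\delta\le1/8$. If $\delta/\lambda(\delta)$ is rational, then $\lambda$ has a corner at $\delta$. If no positive integer power of $\delta/\lambda(\delta)$ is rational, then $\lambda$ is differentiable at $\delta$. The corners are dense in $(0,1/8]$.*

*Proof.* By Proposition 2, $z=\delta/\lambda(\delta)$ solves (5). Since $\Phi>2$, we have $z<1/14$. With $s=\ln z$,
$$\ln\frac\delta{1-\delta}=s+\phi(s),\qquad \ln\lambda=\ln\delta-s.$$
The convex function $s+\phi(s)$ has finite positive one-sided derivatives. Hence $\lambda$ has one-sided derivatives at $\delta$, and they agree exactly when those of $\phi$ at $s$ agree. Apply Propositions 7 and 9. The corners are dense because $\delta\mapsto z$ is a homeomorphism. ∎

By a *finite-letter formula* we mean a finite expression in $\delta$ built from real constants, arithmetic operations, $\exp$ and $\log$. It may include suprema and infima over finitely many real variables, under constraints of the same kind. This covers optimizations of entropies and Rényi divergences over alphabets of fixed size, such as the exponent in [4].

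**Corollary 1.** *Let $0<\delta_1<\delta_2\le1/8$ and $R_0(\delta_1)<R\le1$. The strong converse exponent at rate $R$ has a dense set of corners in $[\delta_1,\delta_2]$. Neither this exponent nor $\lambda$ is given by a finite-letter formula on that interval.*

*Proof.* The function $R_0$ is nonincreasing, so the exponent equals $R-\log_2\lambda$ on the whole interval. A finite-letter formula is definable in the real exponential field, which is o-minimal [14]. A function of one variable definable in an o-minimal expansion of the real field is differentiable outside a finite set [15, Ch. 7]. ∎

O-minimality is used for a similar purpose for one-bit MIMO channels in [16]. An earlier obstruction to finite-letter formulas, based on undecidability, appears in [17].

For the LO-CVB, the corners become straight segments. By (4) and Propositions 2(c) and 7, each rational $z\le1/14$ gives a nondegenerate interval of $\delta$ on which
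$$r(\delta)+h(\delta)=(1-\delta)\log_2\Phi(z)-\delta\log_2z.$$

## VI. The Embedding Numbers at Low Noise

Let $\psi$ be the function that equals $2^{-v}$ at integers $v$ and is linear between consecutive integers.

**Proposition 10.** *As $v=1/z\to\infty$, $\ \Phi(z)=2+4z\psi(v)+O(v^24^{-v})$.*

*Proof.* Let $f(n)=F(0^n)$, and define
$$Q(t)=\sum_{n\ge1}f(n)t^n,\qquad P(t)=\sum_{p\text{ nonconstant prime}}F(p)\,t^{|p|}.$$
By Proposition 1(a) and (6), both series have radius of convergence greater than $1/2$.

Let $G(y)$ be the product of $f$ over the run lengths of $y$. Then $G\le F$. When $Q<1$, the generating function of $G$ is $S=(1+Q)/(1-Q)$, and otherwise it diverges. In a factorization, the stretch $u$ between two consecutive nonconstant primes, or before the first or after the last, contributes at most $G(u)$. Therefore
$$S(t)\le\sum_wZ_wt^w\le S(t)\sum_{j\ge0}\big(P(t)S(t)\big)^j.$$
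The right side converges when $Q+2P<1$. The middle series has radius $t_0=1/\Phi<1/2$. Consequently,
$$1-2P(1/2)\le Q(t_0)\le1.\tag{7}$$

A word with a self-matching of defect at most $1$ is constant. So a nonconstant prime has a maximizer of excess $k\ge2$, and its length is at least $k(v-1)$ by Proposition 1(b). Put $\omega=(1+2z)/\beta$, for which $\omega^{v-1}\le2e^32^{-v}$. Proposition 4 with $\theta=z$ gives
$$P(1/2)\le\sum_{k\ge2}2v^{2k-2}\sum_{n\ge k(v-1)}\omega^n=O(v^24^{-v}).$$

Write $Q(t)=t/(1-t)+\Gamma(t)$, where $\Gamma(t)=\sum_n(f(n)-1)t^n$. For $n\le2v-2$ we have $f(n)-1=z(n+1-v)_+$. For larger $n$ we use $f(n)\le(1-z)^{-n}$. Summation gives
$$\Gamma(1/2)=4z\psi(v)+O(v4^{-v}),\qquad\Gamma'(1/2)=O(2^{-v}).$$
Now (7) reads
$$\frac{\Phi-2}{\Phi-1}=\Gamma(t_0)+O(v^24^{-v}).$$
It follows first that $\Phi-2=O(z2^{-v})$, and then that $\Gamma(t_0)=\Gamma(1/2)+O(4^{-v})$. This proves the claim. ∎

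**Theorem 2.**

*(a) As $\delta\to0$,*
$$\lambda(\delta)=2(1-\delta)+8\delta\,\psi(2/\delta)+O(\delta^{-2}16^{-1/\delta}).$$

*(b) There is an absolute constant $c_0$ such that, for all $1\le k\le w$,*
$$\Big|\big(2^{-w}E(w+k,w)\big)^{1/k}-\log_2\frac wk\Big|\le c_0 .$$

*(c) Let $A=\sum_{l\ge1}2^{-l-1}l\log_2l\approx1.29$. As $\delta\to0$,*
$$r(\delta)-C(\delta)=\delta\big(\log_2\log_2(1/\delta)-A+o(1)\big).$$

*Proof.* (a) Put $v_0=2/\delta-2$. By (5) and Proposition 10, $v=v_0\Phi/2=v_0+O(2^{-v_0})$. Hence $\psi(v)/v=\psi(v_0)/v_0+O(4^{-v_0})$. Substitute this in $\lambda=(1-\delta)\Phi$, and use $\psi(v_0)=4\psi(2/\delta)$.

(b) By Proposition 10, there are constants $v_1\ge14$ and $c_1$ such that $\Phi(1/v)\le2\exp(c_12^{-v}/v)$ for $v\ge v_1$. Take $v=v_1+\log_2(w/k)$. By (3), $E(w+k,w)\le v^k\Phi(1/v)^w$, so
$$\big(2^{-w}E(w+k,w)\big)^{1/k}\le v\,e^{c_1/v}=\log_2(w/k)+O(1).$$

For the lower bound, lengthening a run of length $j$ by one letter gives $j+1$ embeddings. The longest run in a uniform word of length $n$ has mean $\log_2n+O(1)$ [18]. Thus $2^{-n}E(n+1,n)\ge\log_2n-O(1)$. Split $w$ into $k$ parts, each at least $\lfloor w/k\rfloor$, and use superadditivity.

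(c) Part (b) and Proposition 2(c) give
$$r(\delta)=1+\delta\log_2\delta-\delta\log_2(2e)+\delta\log_2\log_2(1/\delta)+o(\delta).$$
Kanoria and Montanari [6] proved that
$$C(\delta)=1+\delta\log_2\delta-\big(\log_2(2e)-A\big)\delta+o(\delta).$$
Subtracting completes the proof. ∎

Part (c) shows that, for small $\delta$, side information is not the only source of looseness in the LO-CVB. A gap to the capacity remains in (2) even if all the numbers $E(m,w)$ are known exactly.

## VII. Numerical Examples and Extensions

### A. Numerical Examples

The following table compares the two terms in Theorem 2(b), using values of $E(m,w)$ from [1].

| $m$ | $w$ | $k$ | $(2^{-w}E(m,w))^{1/k}$ | $\log_2(w/k)$ |
|---|---|---|---|---|
| 32 | 31 | 1 | 6.29 | 4.95 |
| 32 | 30 | 2 | 5.60 | 3.91 |
| 29 | 25 | 4 | 4.61 | 2.64 |
| 24 | 16 | 8 | 3.31 | 1.00 |
| 24 | 12 | 12 | 2.59 | 0.00 |

We have not evaluated $c_0$, so Theorem 2(b) does not replace these tables at short lengths. The corners are also too small to be seen in a plot of $\lambda$. For example, the corner for $z=1/n$ lies at $\delta=2/(n+2)+O(2^{-n})$, where $\lambda$ differs from $2(1-\delta)$ by only $O(2^{-n})$.

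### B. Larger Alphabets

Over an alphabet of size $q\ge2$, Theorem 1 holds for $\delta\le q/(q+14)$. In particular, it holds for $\delta\le2/9$ over the DNA alphabet.

Only constants change in the proof. We have $\Phi>q$, so (5) again gives $z<1/14$. Take $\beta=q(1-z)$, and replace $3$ by $2q$ in Proposition 6(c). In Proposition 4, a jump or miss also records its letter and has weight $\theta/(q-1)$. Since $(q-1)^2(2/q)^{11}\le1$, the bound (6) becomes
$$N\beta^{-d}\le q\,\rho^n(3q/4)^{11n/13-d}.$$
The remaining arguments apply with $K$ and $\eta$ depending on $q$.

## VIII. Conclusions

We have identified the limits of the max-oriented and layer-oriented converse bounds for the binary deletion channel without side information. For $\delta\le1/8$, the first limit has a dense set of corners, as does the strong converse exponent at rates close enough to 1. We have also estimated the sums of maximal embedding numbers uniformly for $k\le w$, which determines the low-noise gap between the second limit and the capacity.

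The threshold $1/8$ comes from the count of self-similar words, and we do not know whether corners persist at all deletion probabilities. Theorem 1 does not decide the countably many cases in which $\delta/\lambda(\delta)$ is an irrational root of a rational number. It also says nothing about the smoothness of the capacity. The corresponding questions for the two insertion channels of [1] remain open.
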